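# A Pigeonhole Proof That the Integral Basis Method Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finiteness of the Integral Basis Method of Haus, Köppe and Weismantel rests on one theorem: for an integral matrix $\mathbf C$ and an integral vector $\mathbf f\ge\mathbf 0$, the non-negative integral solutions of $\mathbf C\mathbf z\le\mathbf f$ have a unique integral basis, and this basis is finite. We prove the theorem by splitting every long solution into two solutions with a single use of the pigeonhole principle. The proof needs neither the Gordan–Dickson lemma nor any polyhedral theory, and it gives an explicit box containing the basis. We then derive the finiteness of the method and, for bounded programs, of its variant with discrete relaxations.

*Mathematics Subject Classification:* 90C10

## 1. Introduction

A primal algorithm for integer programming starts from a feasible solution and either improves it or certifies that it is optimal. The Integral Basis Method of Haus, Köppe and Weismantel [HKW03] does so by replacing tableau columns with columns that represent irreducible elements of sets of the form

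$$S=\{\,\mathbf z\in\mathbf Z_+^d:\mathbf C\mathbf z\le\mathbf f\,\},\qquad \mathbf C\in\mathbf Z^{m\times d},\quad \mathbf f\in\mathbf Z_+^m. \tag{1.1}$$

The main result of [HKW03] is that $S$ has a unique finite integral basis (Theorem 4.1 there) and that the method is therefore finite (Theorem 4.2). The difficulty is to show that $S$, which may be unbounded and need not be closed under addition, has only finitely many irreducible elements.

The proof in [HKW03] lifts $\mathbf z$ to $(\mathbf z,(\mathbf C\mathbf z)^+,(\mathbf C\mathbf z)^-)$ and invokes the Gordan–Dickson lemma, which says that every subset of $\mathbf Z_+^k$ has finitely many minimal elements [Dic13]. A case distinction on signs shows that minimal elements can be subtracted without leaving $S$, and two descent arguments complete the proof. Bertsimas and Weismantel [BW05] later treated arbitrary integral right-hand sides. Hemmecke and Weismantel [HW04] treated arbitrary sets of lattice points, by triangulating a cone and applying the Gordan–Dickson lemma in each residue class of each simplicial piece.

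The proof given here is more direct. A long segment from $\mathbf 0$ to $\mathbf z\in S$ passes very close to a third lattice point $\mathbf u$. By symmetry it passes equally close to $\mathbf z-\mathbf u$. Both points violate each constraint by less than $1$, so by integrality they violate none. Hence $\mathbf z$ is reducible. There is no lifting, no case distinction, and no appeal to another finiteness theorem. The argument also says how long is long enough, so the basis can be found by a finite search.

The ingredients are classical. The point $\mathbf u$ comes from Dirichlet's box argument for simultaneous approximation, which we carry out in full. For homogeneous equations, Pottier [Pot91] bounds minimal solutions by applying the pigeonhole principle to lattice points near the segment from $\mathbf 0$ to a solution; this is the closest predecessor known to us. Eisenbrand and Weismantel [EW20] use the Steinitz lemma in a related way. Those arguments look for an exact repetition, that is, for a kernel vector. Here the two summands are nearly proportional to $\mathbf z$, which is why inequalities and the right-hand side need no separate treatment. That a close integral approximation inherits sign conditions is also a familiar observation; see for instance [CIP26, Lemma B.2]. We are not aware of an earlier proof of the integral basis theorem along these lines.

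Section 2 contains the new proof. Sections 3 and 4 deduce the finiteness of the method and of its variant for bounded programs. These deductions follow the ideas of [HKW03] and are included so that no result of that paper has to be assumed.

## 2. Irreducible Solutions and Integral Bases

Let $S$ be as in (1.1). We use the notions of [HKW03, Definition 3.5].

**Definition 2.1.** (a) *A vector of $S\setminus\{\mathbf 0\}$ is* irreducible *if it is not a sum of two or more, not necessarily distinct, vectors of $S\setminus\{\mathbf 0\}$. All other vectors of $S$ are* reducible.

(b) *A subset of $S$ is an* integral generating set *if every vector of $S$ is a non-negative integral combination of its elements. An* integral basis *is an inclusion-minimal integral generating set.*

**Theorem 2.2.** *Let $S$ be as in* (1.1)*, and let $K$ be a positive integer with $\sum_j|C_{ij}|\le K$ for every row $i$. The irreducible vectors form the unique integral basis of $S$, and each of them satisfies $\|\mathbf z\|_\infty\le K^d$. In particular, the basis is finite.*

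*Proof.* Let $\mathbf z\in S$ with $L:=\|\mathbf z\|_\infty>K^d$, and put $\mathbf w:=\mathbf z/L$. Cut $[0,1)^d$ into $K^d$ half-open cubes of side $1/K$. Two of the $L$ points $\mathbf w,2\mathbf w,\dots,L\mathbf w$ have their fractional parts in the same cube. Subtracting one from the other, we obtain $q$ and $\mathbf u$ with

$$q\in\{1,\dots,L-1\},\qquad \mathbf u\in\mathbf Z^d,\qquad \|\mathbf u-q\mathbf w\|_\infty<1/K. \tag{2.1}$$

We have $q\mathbf w\ge\mathbf 0$ and $\mathbf C(q\mathbf w)\le(q/L)\,\mathbf f\le\mathbf f$. So (2.1) and the choice of $K$ give

$$u_j>-1\quad\text{and}\quad(\mathbf C\mathbf u)_i<f_i+1\qquad\text{for all } i,j.$$

By integrality, $\mathbf u\in S$. Also $\mathbf u\ne\mathbf 0$, because $\|q\mathbf w\|_\infty=q\ge1$. Since $\mathbf z=L\mathbf w$, the pair $(L-q,\ \mathbf z-\mathbf u)$ satisfies (2.1) too, and so $\mathbf z-\mathbf u\in S\setminus\{\mathbf 0\}$ as well. Thus $\mathbf z=\mathbf u+(\mathbf z-\mathbf u)$ is reducible, which proves the bound.

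A non-zero reducible vector is a sum of vectors of $S$ with smaller $\ell_1$-norm. By induction on this norm, the irreducible vectors generate $S$. By definition they belong to every integral generating set. Hence they form the only minimal one. □

This is the complete proof of Theorem 4.1 of [HKW03]. The remainder of this section is not used later.

*Remark 2.3.* If the Gordan–Dickson lemma is taken for granted, the sign cases in [HKW03] can also be avoided with the customary slack embedding. For distinct $\mathbf x,\mathbf y\in S\setminus\{\mathbf 0\}$, the inequality $(\mathbf x,\mathbf f-\mathbf C\mathbf x)\le(\mathbf y,\mathbf f-\mathbf C\mathbf y)$ implies $\mathbf y-\mathbf x\in S\setminus\{\mathbf 0\}$, so the irreducible vectors map to an antichain. That route leaves the finiteness itself to the quoted lemma and its induction on the dimension, and it names no box in which to search.

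*Example 2.4 (Size of the box).* One coordinate of $\mathbf w$ equals $1$, so at most $K^{d-1}$ of the cubes are ever occupied. The same proof therefore gives the bound $K^{d-1}$. This exponent cannot be lowered. For $d\ge2$ and a positive integer $a$, consider the constraints

$$az_i-z_{i+1}\le0,\qquad i=1,\dots,d-1,$$

with $K=a+1$. The vector $(1,a,\dots,a^{d-1})$ is a solution, so some basis vector has $z_1\ge1$. That basis vector has $z_d\ge a^{d-1}=(K-1)^{d-1}$.

## 3. Finiteness of the Integral Basis Method

The method works on a tableau

$$\max\ \gamma+\bar{\mathbf c}^\top\mathbf x_N\quad\text{s.t.}\quad \mathbf x_B+\bar{\mathbf A}\mathbf x_N=\bar{\mathbf b},\quad \mathbf x_B\in\mathbf Z_+^m,\ \ \mathbf x_N\in\mathbf Z_+^N, \tag{3.1}$$

where $N$ is the finite set of non-basic indices, $\bar{\mathbf A}$ and $\bar{\mathbf c}$ are rational, and $\bar{\mathbf b}\in\mathbf Z_+^m$. The current solution is $(\bar{\mathbf b},\mathbf 0)$. Put

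$$\mathscr F_N=\{\,\mathbf z\in\mathbf Z_+^N:\bar{\mathbf A}\mathbf z\le\bar{\mathbf b}\,\}.$$

The method is to find $\mathbf z\in\mathscr F_N$ with $\bar{\mathbf c}^\top\mathbf z>0$, or to show that there is none. When $\bar{\mathbf A}$ is integral, these vectors $\mathbf z$ correspond exactly to the augmenting directions $(-\bar{\mathbf A}\mathbf z,\mathbf z)$ at the current solution.

**Definition 3.1.** *A* discrete relaxation *is a set $\mathscr F'=\{\mathbf z\in\mathbf Z_+^N:\mathbf A'\mathbf z\le\mathbf b'\}$, given by rational data, that contains $\mathscr F_N$. For $j\in N$, let $I(j)$ be the set of irreducible vectors $\mathbf t$ of $\mathscr F'$ with $t_j>0$. To* substitute column $j$ with respect to $\mathscr F'$ *is to delete this column and to add, for each $\mathbf t\in I(j)$, the column $\bar{\mathbf A}\mathbf t$ with reduced cost $\bar{\mathbf c}^\top\mathbf t$.*

**Lemma 3.2.** *A substitution is a finite computation and adds finitely many columns. It does not change the set*

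$$V=\{\,(\bar{\mathbf A}\mathbf z,\ \bar{\mathbf c}^\top\mathbf z):\mathbf z\in\mathscr F_N\,\}.$$

*Proof.* Since $\mathbf 0\in\mathscr F_N\subseteq\mathscr F'$, we have $\mathbf b'\ge\mathbf 0$. After clearing denominators, Theorem 2.2 applies to $\mathscr F'$ and confines $I(j)$ to an explicit box. Testing a point $\mathbf z$ of this box for irreducibility is a finite task, because a decomposition of $\mathbf z$ has at most $\|\mathbf z\|_1$ summands, all between $\mathbf 0$ and $\mathbf z$.

Give non-negative integral values $\mathbf x$ to the retained variables and $\mathbf y$ to the new ones. Set $x_j=0$ and

$$\mathbf z=\mathbf x+\sum_{\mathbf t\in I(j)}y_{\mathbf t}\,\mathbf t. \tag{3.2}$$

Then $(\mathbf x,\mathbf y)$ has the same left-hand side and cost in the new system as $\mathbf z$ has in the old one. So one is feasible exactly when the other is. Moreover, every $\mathbf z\in\mathscr F_N$ has the form (3.2). Indeed, write $\mathbf z$ as a sum of irreducible vectors of $\mathscr F'$, let $y_{\mathbf t}$ count the occurrences of $\mathbf t\in I(j)$, and let $\mathbf x$ be the sum of the other terms. □

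Table 1 restates the algorithm of [HKW03, Table 3]. All symbols in it refer to the current tableau, and $\mathbf e^j$ is the $j$-th unit vector.

**Table 1.** The basic algorithm

> 1. If $\bar{\mathbf c}\le\mathbf 0$, return "optimal".
> 2. Choose any $j\in N$ with $\bar c_j>0$.
> 3. If $\mathbf e^j\in\mathscr F_N$, return the direction $(-\bar{\mathbf A}\mathbf e^j,\mathbf e^j)$.
> 4. Substitute column $j$ with respect to $\mathscr F'=\mathscr F_N$, and go to step 1.

**Theorem 3.3.** *For every tableau* (3.1)*, bounded or not, and for all choices in step 2, the Integral Basis Method is finite. It performs at most as many substitutions as the input has columns of positive reduced cost. It returns "optimal" exactly when the input has no $\mathbf z\in\mathscr F_N$ with $\bar{\mathbf c}^\top\mathbf z>0$, and otherwise it yields such a vector.*

*Proof.* Every added column satisfies $\bar{\mathbf A}\mathbf t\le\bar{\mathbf b}$, and $\bar{\mathbf b}$ never changes. If such a column is ever chosen, the algorithm stops in step 3. So only input columns of positive reduced cost are substituted, each at most once. Each substitution is finite by Lemma 3.2.

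The set $V$ is the same throughout. If the algorithm stops in step 1, no element of $V$ has positive cost. If it stops in step 3, then repeated use of (3.2) turns $\mathbf e^j$ into a vector of positive cost in the set $\mathscr F_N$ of the input. □

## 4. The Variant with Discrete Relaxations

In the variant of [HKW03, Section 5], step 4 may use any discrete relaxation $\mathscr F'$ with $\mathbf e^j\notin\mathscr F'$. This can run forever on unbounded programs [HKW03, Example 5.4]. We therefore adopt the setting of Lemma 5.5 of that paper and its proof.

Assume that $U\in\mathbf Z_+$ satisfies $\sum_{k\in N}z_k\le U$ on the input set $\mathscr F_N$, and append this inequality to the tableau. Call the entry of a non-basic column in the new row its *weight*. New columns of weight greater than $U$ are discarded at once.

**Proposition 4.1.** *With the bound $U$ and the discarding rule above, the variant is finite for all choices of columns and relaxations. Its answer is correct in the sense of Theorem 3.3.*

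*Proof.* Input columns have weight $1$. Every $\mathbf t\in I(j)$ satisfies $\mathbf t\ge\mathbf e^j$ and $\mathbf t\ne\mathbf e^j$. Hence all weights are positive integers, and a substitution replaces a column by strictly heavier ones. By Lemma 3.2 there are finitely many of these. Induction on $s$ now shows that only finitely many columns of weight at most $s$ ever occur. Taking $s=\max\{1,U\}$ covers all columns that are kept. Each substitution deletes one of them, so the algorithm stops.

The variable of a discarded column is zero in every feasible solution. Discarding therefore leaves $V$ unchanged, and correctness follows as in Theorem 3.3. □
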